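# Diagonal Linear RNNs Simulate Every Stable Linear RNN with Optimally Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal linear RNNs (DLRs) are usually justified by a change of basis, which shows that a linear RNN with a diagonalizable transition matrix is a DLR of the same size. This argument excludes defective matrices, and the weights it produces can be arbitrarily large. In this work, we determine how large the weights need to be. We show that for every $M\ge N$, every stable linear RNN of size $N$ with kernel $K$ is simulated by a DLR of size $M$, to relative error $\epsilon$ on all inputs of all lengths, with weights satisfying
$$\|w\|_2\le \frac{(1+1/\epsilon)^{(N-1)/M}}{\sqrt{M-N+1}}\,\|K\|_2 .$$
No diagonalizability, conditioning or spectral gap is assumed. Moreover, the bound is optimal up to an absolute constant for all $M\ge N$ and all $\epsilon$ below an absolute threshold. In particular, weights of norm $O(\|K\|_2/\epsilon)$ suffice with no additional states, and $O(N\log(1/\epsilon))$ states bring even their $\ell_1$ norm down to $O(\|K\|_2)$.

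## 1 Introduction

Many long-range sequence models mix information across positions with a diagonal linear recurrence [GGB22, OSG+23]. Gupta, Mehta and Berant [GMB22] isolated this component as the DLR. Their Proposition 1 states that a linear RNN whose transition matrix is diagonalizable over $\mathbb C$ computes the same map as a DLR of the same size. They also showed why the size of the weights matters: a DLR with eigenvalues in $[0,1]$ can express a shift, but only with exponentially large weights. Ran-Milo et al. [RLC+24] extended this obstruction to approximate computation and to many other maps. Since diagonalization gives no control over the weights, it leaves open whether complex DLRs face a similar obstruction when the target is a general linear RNN.

Several partial answers are known. On inputs of length $L$, a complex DLR of size $L$ expresses any kernel with moderate weights [GMB22, RLC+24], but then the state grows with the input. Defective matrices can be handled on a fixed horizon by a limiting argument, which does not bound the parameters [Roc26]. Approximation by simple poles works at all lengths, with constants that depend on the partial fractions of the target [FHD22]. Orthonormal rational bases avoid ill-conditioning, but it can return when they are converted to diagonal form [LLG+26]. The closest quantitative approach is approximate diagonalization [Dav07, BKMS21], which Yu et al. [YNM+24] applied to state space models. Its guarantees deteriorate with the dimension and with the resolvent of the transition matrix, which is large when the model has long memory.

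In this work we perturb the transfer function of the RNN instead of its transition matrix. The perturbation is governed by one random complex number, and the expected squared norm of the resulting weights is an area integral. We bound this integral by a sharp eigenvalue inequality, and use a fixed-point argument to decide where additional states should go. We then construct RNNs on which no DLR does better by more than a constant factor.

Our contributions are therefore twofold. First, we extend the expressivity theorem of [GMB22] to all stable linear RNNs, with an explicit weight bound that is uniform in the input length. This requires allowing an arbitrarily small error, which cannot be avoided. Second, we prove a matching lower bound, which settles the worst-case trade-off between state size, accuracy and weight norm.

## 2 Method

### 2.1 Linear RNNs and their simulation

A linear RNN of size $N$ has parameters $A\in\mathbb C^{N\times N}$, $B\in\mathbb C^{N\times1}$, $C\in\mathbb C^{1\times N}$. Starting from $x_{-1}=0$, it maps $u\in\mathbb C^L$ to $y\in\mathbb C^L$ by
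$$x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k .$$
Equivalently, $y$ is the causal convolution of $u$ with the kernel $K_k=CA^kB$. The RNN is *stable* if all eigenvalues of $A$ have modulus below 1. In that case $\|K\|_2^2=\sum_{k\ge0}|K_k|^2$ is finite.

A DLR of size $M$ has eigenvalues $\Lambda=(\lambda_1,\dots,\lambda_M)$ and weights $w\in\mathbb C^M$. It is the linear RNN $(\mathrm{diag}(\Lambda),\mathbf 1,w)$, with kernel $\hat K_k=\sum_iw_i\lambda_i^k$. We say that it **$\epsilon$-simulates** a linear RNN if its output $\hat y$ satisfies
$$\|\hat y-y\|_2\le\epsilon\|y\|_2\qquad\text{for every }L\text{ and every }u\in\mathbb C^L. \tag{1}$$
We will work with the transfer functions
$$F(z)=\sum_{k\ge0}K_kz^{-k-1}=C(zI-A)^{-1}B,\qquad G(z)=\sum_{i=1}^M\frac{w_i}{z-\lambda_i}.$$

**Why an error is needed.** Consider the RNN of size 2 with $F(z)=1/(z^2-\eta^2)$. As $\eta\to0$ we have $\|K\|_2\to1$, while diagonalization gives the weights $\pm1/(2\eta)$. At $\eta=0$ the RNN shifts its input by one position, and no DLR computes this map at all lengths because $F$ has a double pole.

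### 2.2 DLRs with small weights simulate all stable linear RNNs

For $M\ge N\ge1$ and $0<\epsilon\le1$, define
$$\mathcal W=\mathcal W(N,M,\epsilon)=\frac{(1+1/\epsilon)^{(N-1)/M}}{\sqrt{M-N+1}} .$$
Our main result is proved in §A.1–A.4.

**Proposition 1.** *Every stable linear RNN of size $N$ with kernel $K$ is $\epsilon$-simulated by a stable DLR of size $M$ with $\|w\|_2\le\mathcal W\|K\|_2$. More generally, for each $\tau\ge0$ it is $\epsilon$-simulated by a stable DLR of size $M$ with*
$$\sum_{i=1}^M|w_i|^2\Big(1+\frac{\tau}{1-|\lambda_i|^2}\Big)\le(1+2\tau M)\,\mathcal W^2\|K\|_2^2. \tag{2}$$

The following table lists three instances, for $\epsilon<1$.

| DLR size $M$ | upper bound on $\lVert w\rVert_2/\lVert K\rVert_2$ |
|---|---|
| $N$ | $1+1/\epsilon$ |
| $2N$ | $\sqrt{(1+1/\epsilon)/N}$ |
| $N\lceil\log_2(1+1/\epsilon)\rceil$ | $\sqrt{8/M}$ |

In the last row, Cauchy–Schwarz gives $\|w\|_1\le\sqrt8\,\|K\|_2$.

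**Construction.** A *Blaschke product of degree $n$* is a product of $n$ factors $(z-\alpha)/(1-\bar\alpha z)$ with $|\alpha|<1$. It has modulus 1 on the unit circle. Let $P$ be the Blaschke product whose zeros are the eigenvalues of $A$, with algebraic multiplicity. We choose a second Blaschke product $Q$ of degree at most $M-N$, draw $a$ uniformly from the disc $|a|<\epsilon/(1+\epsilon)$, and set
$$G=F\cdot\frac{PQ}{PQ-a}. \tag{3}$$
The eigenvalues of the DLR are the solutions of $PQ=a$, and its weights are the residues of $G$. Moving zeros in this way is the classical Frostman shift [Gar07], and the accompanying multiplier appears in the work of Crofoot [Cro94]. Any $Q$ gives the accuracy (1), so the work lies in choosing $Q$ to make the weights small. For $M=N$ we have $Q=1$ and the construction is explicit.

**Comparison with approximate diagonalization.** Banks et al. [BKMS21] show that for $\delta\in(0,1)$, some perturbation of $A$ of norm at most $\delta\|A\|$ has eigenvector condition number at most $4N^{3/2}(1+1/\delta)$. We borrow their idea of controlling a sum of squares by averaging over a complex perturbation. Turning their statement into a bound on outputs brings in $\sup_{|z|=1}\|(zI-A)^{-1}\|$, which is unbounded over stable matrices. Proposition 1 involves neither this quantity nor a factor that grows with $N$.

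### 2.3 Consequences for the DLR Layer

**Shared eigenvalues.** The layer of [GMB22] uses one $\Lambda$ for all $H$ coordinates and a weight matrix $W\in\mathbb C^{H\times M}$. In our construction, the distribution of $\Lambda$ does not depend on $B$ or $C$, and (2) holds in expectation. Hence $H$ stable RNNs with a common $A$ are all $\epsilon$-simulated using a single $\Lambda$, with $\|W\|_F^2\le\mathcal W^2\sum_h\|K_h\|_2^2$.

**Cancellation between states.** Small weights could still multiply large states. On white noise of unit variance, the $i$-th term of the DLR output has stationary variance $|w_i|^2/(1-|\lambda_i|^2)$, and the target output has stationary variance $\|K\|_2^2$. Taking $\tau=1/(2M)$ in (2) bounds the sum of these $M$ variances by $4M\mathcal W^2\|K\|_2^2$. In the last row of the table this is at most $32\|K\|_2^2$, however close the spectrum of $A$ is to the unit circle.

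**Real outputs.** If the target and its input are real, replacing $\hat y$ by $\mathrm{Re}(\hat y)$ does not increase the error.

**Unstable targets.** For an arbitrary $A$, choose $\omega$ larger than its spectral radius, apply Proposition 1 to $A/\omega$, and multiply $\Lambda$ by $\omega$. Then (1) and $\|w\|_2\le\mathcal W\|K\|_2$ hold with the $k$-th entries of $y$, $\hat y$ and $K$ discounted by $\omega^{-k}$.

## 3 Hard Tasks

### 3.1 Shift

Shifting by $N-1$ positions is a linear RNN of size $N$ with $F=z^{-N}$. Take $P=z^N$, $Q=z^{M-N}$ and $a=\epsilon/(1+\epsilon)$ in (3). The eigenvalues are the $M$-th roots of $a$, so their phases are evenly spaced, as in the initialization of [GMB22]. The weights are $w_i=\lambda_i^{1-N}/M$, and
$$\|w\|_2=(1+1/\epsilon)^{(N-1)/M}/\sqrt M .$$
When $M$ is close to $N$, this is smaller than $\mathcal W$ by a factor of about $\sqrt N$. A matching lower bound therefore needs a harder task.

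### 3.2 The weight bound is optimal

**Proposition 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For all $M\ge N\ge1$ and $0<\epsilon\le\epsilon_0$, there is a stable linear RNN of size $N$, with real parameters and $\|K\|_2=1$, such that every DLR of size $M$ that $\epsilon$-simulates it has*
$$\|w\|_2\ge c\,\mathcal W(N,M,\epsilon).$$

The proof is in §A.5–A.6. The eigenvalues of the hard RNN lie at the origin and on concentric rings. An outer ring uses up all but $O(M-N+1)$ of the states and makes the residues on the inner rings large. With its $M-N$ spare states, a DLR can avoid reproducing the inner poles in some directions. We show that it must then reproduce deeper poles in other directions, at an exponentially larger cost.

Since the target is real, requiring (1) only for real inputs changes $\epsilon$ by a factor of at most $\sqrt2$, so the lower bound holds in that setting too. Like Proposition 1 of [GMB22], it concerns the output before it is cast to $\mathbb R$. A DLR followed by this cast is, on real inputs, a DLR of size $2M$, and the bound applies to it with $2M$ in place of $M$.

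## 4 Conclusion

We showed that DLRs simulate all stable linear RNNs at all lengths, and that for small $\epsilon$ the worst-case weight norm is
$$\Theta\big(\epsilon^{-(N-1)/M}/\sqrt{M-N+1}\big)\cdot\|K\|_2 .$$
Thus the exponential obstruction known for real eigenvalues has no counterpart for complex ones at any fixed accuracy. Our results concern expressivity and do not show that training finds these weights. For $M>N$, the product $Q$ comes from a fixed-point theorem, and computing it efficiently remains open.

## A Supplemental Material

We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle, $\mathrm i=\sqrt{-1}$, and $dS$ for area measure divided by $\pi$. The Hardy space $H^2$ consists of the functions $h=\sum_{k\ge0}h_kz^k$ with $\|h\|^2=\sum|h_k|^2<\infty$. This squared norm is also the mean of $|h|^2$ over $\mathbb T$.

We use Hardy's convexity theorem in the following form: if $v\ge0$ and $\log v$ is subharmonic on an annulus centered at 0, then the logarithm of the mean of $v$ over $|z|=e^x$ is convex in $x$.

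### A.1 Eigenfunctions of restriction operators

Let $\nu$ be a finite positive measure whose support is an infinite compact subset of $\mathbb D$. Define $T$ on $H^2$ by $\langle Tf,g\rangle=\int f\bar g\,d\nu$. This operator is compact, positive and injective. Let $\mu_0\ge\mu_1\ge\dots>0$ be its eigenvalues. The next claim goes back to Fisher and Micchelli [FM80, FM85]; see also [GPS03]. We include a proof for completeness.

**Claim 1.** *Each $\mu_j$ is simple. Its eigenfunction has the form $Q_jO_j$, where $Q_j$ is a Blaschke product of degree $j$ and $O_j$ is analytic and zero-free near $\overline{\mathbb D}$. Moreover,*
$$\int|Q_jh|^2d\nu\le\mu_j\|h\|^2\qquad(h\in H^2). \tag{4}$$

*Proof.* Let $Tf=\mu f$ with $f\ne0$. Pairing with the reproducing kernel gives
$$\mu f(z)=\int\frac{f(\zeta)}{1-z\bar\zeta}\,d\nu(\zeta), \tag{5}$$
so $f$ is analytic near $\overline{\mathbb D}$. Pairing with $z^kf$ for $k\ge0$ shows that the two real functions below have the same Fourier coefficients, so
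$$\mu|f(z)|^2=\int\frac{1-|\zeta|^2}{|z-\zeta|^2}|f(\zeta)|^2d\nu(\zeta)\qquad(z\in\mathbb T). \tag{6}$$
In particular, $f$ has no zeros on $\mathbb T$. A two-dimensional eigenspace would contain a nonzero function vanishing at 1, so $\mu$ is simple.

Write $f=QO$, where $Q$ is the Blaschke product of the $n$ zeros of $f$ in $\mathbb D$. For $g\in H^2$, the function $|g|^2$ is bounded by the Poisson integral of its boundary values. Hence (6) gives
$$\int|fg|^2d\nu\le\mu\|fg\|^2. \tag{7}$$
Taking $g=h/O$ yields $\int|Qh|^2d\nu\le\mu\|h\|^2$. Since $QH^2$ has codimension $n$, the min-max principle gives $\mu_n\le\mu$.

For the reverse inequality, let $\gamma_1,\dots,\gamma_n$ be the zeros of $Q$. Let $\psi$ be any polynomial of degree at most $n$ divided by $\prod_l(z-\gamma_l)$. The functions $g=f\psi$ form an $(n+1)$-dimensional subspace of $H^2$. The function $\chi(z)=\overline{\psi(1/\bar z)}$ is analytic near $\overline{\mathbb D}$ and equals $\bar\psi$ on $\mathbb T$. By Cauchy–Schwarz and (7),
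$$\mu\|g\|^2=\mu\langle g\chi,f\rangle=\int g\chi\bar f\,d\nu\le\Big(\int|g|^2d\nu\Big)^{1/2}\sqrt\mu\,\|f\chi\| .$$
As $\|f\chi\|=\|g\|$, we get $\int|g|^2d\nu\ge\mu\|g\|^2$ on this subspace, so $\mu_n\ge\mu$. Thus $\mu=\mu_n$. Since the eigenvalues are simple, $n$ is the index of $\mu$. ∎

### A.2 A sharp eigenvalue bound

Fix $M\ge1$, $0<\delta\le1/2$ and $\tau\ge0$, and put
$$r=\delta^{1/M},\qquad \rho_\tau(z)=1+\frac{\tau}{1-|z|^2}.$$

**Claim 2.** *Let $\Theta$ be a Blaschke product of degree $n$ with $1\le n\le M$, and let $\Omega=\{|\Theta|<\delta\}$. Let $d\nu=\rho\,1_\Omega\,dS$, where $\rho$ is measurable and $1\le\rho\le\rho_\tau$. Then, for $0\le d<M$,*
$$\mu_d\le\frac{1+2\tau M}{d+1}\,r^{2d+2}.$$

For $\tau=0$ and $\Theta=z^M$, equality holds for every $d$. The closest result we know is that of Ransford [Ran26], who bounds logarithmic capacity in terms of least-squares norms of monic polynomials. That proof also works on a lemniscate and uses the conjugate of the extremal function as a density.

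*Proof.* We first show that, for every $j\ge0$,
$$(j+1)\mu_j^2\le r^{2j+2}\int|Q_j|^2\rho\,d\nu. \tag{8}$$
Let $f=Q_jO_j$ be the eigenfunction, and define
$$U(z)=\int\frac{\overline{f(\zeta)}}{z-\zeta}\,d\nu(\zeta),\qquad \Phi=\frac{U}{\mu_jO_j}.$$
The function $U$ is the Cauchy transform of a bounded, compactly supported density. It is therefore continuous, lies in $W^{1,2}_{\rm loc}$, and satisfies $\bar\partial U=\bar f\rho1_\Omega$ [AIM09, Ch. 4]. Hence $\Phi$ is defined near $\overline{\mathbb D}$, is analytic off $\overline\Omega$, and satisfies
$$\int_{\mathbb D}|\bar\partial\Phi|^2dS=\mu_j^{-2}\int|Q_j|^2\rho\,d\nu. \tag{9}$$
By (5), $U=\mu_j\overline{zf}$ on $\mathbb T$. So on $\mathbb T$ the function $\Phi=\overline{zQ_jO_j}/O_j$ has modulus 1 and winding number $-(j+1)$.

For $\log\delta<x<x_0$, with $x_0>0$ small, define
$$E(x)=\frac1{2\pi n}\int_0^{2\pi}\sum_{z:\,\Theta(z)=e^{x+\mathrm i\theta}}|\Phi(z)|^2\,d\theta,$$
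counting solutions with multiplicity. The inner sum is continuous in $e^{x+\mathrm i\theta}$. Away from the finitely many critical values of $\Theta$, it is locally a sum of squared moduli of analytic functions. Its logarithm is therefore subharmonic, and $\log E$ is convex.

Suppose the curve $|\Theta|=e^x$ contains no critical point of $\Theta$. This holds at $x=0$ and for all but finitely many $x$. In the local coordinate $x+\mathrm i\theta=\log\Theta$, we have $\partial_x|\Phi|^2=2\,\mathrm{Im}(\bar\Phi\,\partial_\theta\Phi)$. Stokes' theorem then gives
$$E'(x)=\frac1{\pi n}\oint_{|\Theta|=e^x}\mathrm{Im}(\bar\Phi\,d\Phi)=\frac2n\int_{|\Theta|<e^x}\big(|\partial\Phi|^2-|\bar\partial\Phi|^2\big)dS .$$
The boundary values of $\Phi$ give $E(0)=1$ and $E'(0)=-2(j+1)/n$. For $x<0$, convexity of $\log E$ gives $E'(x)/E(x)\le E'(0)$ and $E(x)\ge e^{E'(0)x}$. Consequently,
$$\int_{\mathbb D}|\bar\partial\Phi|^2dS\ge-\frac n2E'(x)\ge(j+1)e^{-2(j+1)x/n}.$$
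Let $x\downarrow\log\delta$ and use $\delta^{1/n}\le r$. Together with (9), this proves (8).

If $\tau=0$, then (4) with $h=1$ bounds the integral in (8) by $\mu_j$, and the claim follows. In general,
$$\int|Q_j|^2\rho\,d\nu\le\mu_j+\tau\sum_{l\ge0}\int|z^lQ_j|^2d\nu\le\mu_j+\tau\Big((j+1)\mu_j+\sum_{l>j}\mu_l\Big). \tag{10}$$
Indeed, the middle sum is the trace of the compression of $T$ to $Q_jH^2$. By (4) and min-max, the $l$-th eigenvalue of this compression is at most $\min(\mu_j,\mu_l)$.

Let $Z=\sup_{j\ge d}\mu_jr^{-2j-2}$. This is finite, because min-max applied to $\Theta^lH^2$ gives $\mu_{lM}\le\delta^{2l}\mu_0=r^{2lM}\mu_0$ for all $l$. Substituting (10) into (8), we obtain for $j\ge d$
$$(\mu_jr^{-2j-2})^2\le Z\Big(\frac1{j+1}+\tau+\frac{\tau r^2}{(j+1)(1-r^2)}\Big)\le Z\,\frac{1+2\tau M}{d+1}.$$
Here we used $d+1\le M$ and $r^2/(1-r^2)\le M/(2\log(1/\delta))\le M$. Taking the supremum over $j\ge d$ and dividing by $Z$ proves the claim. ∎

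### A.3 Placing the additional states

Claims 1 and 2 provide a Blaschke product that is small on a given sublevel set. We need one that is small on a sublevel set defined by the product itself.

**Claim 3.** *Let $P$ be a Blaschke product of degree $N$ with $1\le N\le M$, and let $d=M-N$. There is a Blaschke product $Q$ of degree at most $d$ such that*
$$\int_{|PQ|<\delta}|Qh|^2\rho_\tau\,dS\le\frac{1+2\tau M}{d+1}\,r^{2d+2}\|h\|^2\qquad(h\in H^2). \tag{11}$$

*Proof.* For $d=0$, take $Q=1$ and apply Claims 1 and 2. Let $d\ge1$. We first replace $\rho_\tau$ by $\rho=\min(\rho_\tau,R)$, where $R\ge1$.

For $\gamma\in\overline{\mathbb D}^{\,d}$, let $Q_\gamma$ be the Blaschke product whose zeros are those $\gamma_l$ that lie in $\mathbb D$. For each $z\in\mathbb D$,
$$|Q_\gamma(z)|=\prod_{l=1}^d\Big|\frac{z-\gamma_l}{1-\bar\gamma_lz}\Big|$$
is continuous in $\gamma$. Let $\Omega_\gamma=\{|PQ_\gamma|<\delta\}$, and let $T_\gamma$ be the operator of §A.1 for the measure $\rho1_{\Omega_\gamma}dS$.

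The curve $|PQ_\gamma|=\delta$ has zero area. By dominated convergence, multiplication by $\rho1_{\Omega_\gamma}$ on $L^2(\mathbb D,dS)$ is strongly continuous in $\gamma$. The inclusion of $H^2$ in $L^2(\mathbb D,dS)$ is compact, since it maps the monomials $z^k$ to orthogonal vectors of squared norm $1/(k+1)$. Hence $T_\gamma$ is continuous in operator norm.

By Claim 1, the eigenvalue $\mu_d(T_\gamma)$ is simple, so its unit eigenfunction depends continuously on $\gamma$ up to a phase. This eigenfunction always has exactly $d$ zeros in $\mathbb D$. By Hurwitz's theorem, the multiset $\Gamma(\gamma)$ of these zeros is continuous in $\gamma$.

Identify $\mathbb C^d$ with the monic polynomials of degree $d$. Given such a polynomial, project its roots to their nearest points in $\overline{\mathbb D}$ to obtain $\gamma$, and map it to the monic polynomial with roots $\Gamma(\gamma)$. This map does not depend on the order of the roots, is continuous, and has bounded range. By Brouwer's theorem it has a fixed point. There, $Q_\gamma$ is the Blaschke factor of the $d$-th eigenfunction of $T_\gamma$. Thus (4) and Claim 2 give (11) with $\rho$ in place of $\rho_\tau$.

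Finally, let $R\to\infty$ along a sequence on which the points $\gamma$ converge in $\overline{\mathbb D}^{\,d}$. Fatou's lemma gives (11) for the limit. ∎

### A.4 From a linear RNN to a DLR

*Proof of Proposition 1.* Let $\delta=\epsilon/(1+\epsilon)$ and $d=M-N$. Let $P$ be as in §2.2, take $Q$ from Claim 3, and put $\Theta=PQ$. Its degree $n$ is at most $M$. The function $h=FP$ is analytic near $\overline{\mathbb D}$, and $\|h\|=\|K\|_2$ by Parseval's identity. For $|a|<\delta$, define
$$G_a=\frac{F}{1-a/\Theta}=\frac{Qh}{\Theta-a}.$$

**$G_a$ is a DLR.** On $|z|\ge1$ we have $|\Theta|\ge1$, so $G_a$ is analytic there and vanishes at infinity. By Rouché's theorem, $\Theta=a$ has $n$ solutions $\lambda_1,\dots,\lambda_n$ in $\mathbb D$. For all but finitely many $a$ they are distinct, and then
$$G_a(z)=\sum_{i=1}^n\frac{w_i}{z-\lambda_i},\qquad w_i=\frac{Q(\lambda_i)h(\lambda_i)}{\Theta'(\lambda_i)}.$$
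Adding $M-n$ states with $\lambda_i=w_i=0$ gives a stable DLR of size $M$.

**Accuracy.** We have $G_a-F=F\cdot a/(\Theta-a)$. The second factor is analytic on $|z|\ge1$, including infinity, and is bounded there by $\delta/(1-\delta)=\epsilon$. Write it as $\sum_{k\ge0}e_kz^{-k}$. For an input of length $L$, the vector $\hat y-y$ consists of the first $L$ entries of $e*y$, where $y$ is extended by zeros. Parseval's identity gives (1).

**Weights.** Draw $a$ uniformly from $|a|<\delta$. The substitution $a=\Theta(z)$ has Jacobian $|\Theta'(z)|^2$, so
$$\mathbb E\sum_i|w_i|^2\rho_\tau(\lambda_i)=\frac1{\delta^2}\int_{|\Theta|<\delta}|Qh|^2\rho_\tau\,dS\le\frac{1+2\tau M}{d+1}\,r^{2d+2-2M}\|K\|_2^2 .$$
Since $r^{d+1-M}=(1+1/\epsilon)^{(N-1)/M}$, the right-hand side equals that of (2). Hence some $a$ satisfies (2). The first assertion of the proposition is the case $\tau=0$. ∎

### A.5 A minimum modulus estimate

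The following is a standard estimate of Cartan type [Lev64, Ch. I]. We prove it with the constants used later.

**Claim 4.** *Let $f$ be analytic near the disc $|\xi|\le8D$, with $f(0)\ne0$ and $|f|\le e^Y|f(0)|$ on this disc. Then $f$ has at most $4Y$ zeros in $|\xi|<6D$. Moreover, if $|\xi_0|\le3.5D$, there is $\varrho\in[D/4,D/2]$ such that $|f|\ge e^{-30Y}|f(0)|$ on the circle $|\xi-\xi_0|=\varrho$.*

*Proof.* Normalize so that $D=1$ and $f(0)=1$. Let $\xi_1,\dots,\xi_n$ be the zeros in $|\xi|<6$. Jensen's formula gives $n\le Y/\log(4/3)\le4Y$. Write
$$f=g\,\Pi,\qquad\Pi(\xi)=\prod_{l=1}^n\frac{6(\xi-\xi_l)}{36-\bar\xi_l\xi}.$$
In $|\xi|<6$ the function $g$ is zero-free, with $|g|\le e^Y$ and $|g(0)|\ge1$. Harnack's inequality for $Y-\log|g|$ gives $\log|g|\ge-4Y$ on $|\xi|\le4$.

On $|\xi-\xi_0|=\varrho$, the $l$-th factor of $\Pi$ has modulus at least $\big|\varrho-|\xi_l-\xi_0|\big|/10$. The logarithm of this quantity has mean at least $-\log(80e)>-6$ over $\varrho\in[1/4,1/2]$. So for some $\varrho$, we have $\log|\Pi|\ge-6n\ge-24Y$ on the whole circle. ∎

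### A.6 On the optimality of the weight bound

*Proof of Proposition 2.* The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which we do not optimize. Fix
$$p=\tfrac1{12000},\qquad b=p^{-1}\log(12p^{-2}),\qquad c_1=1493+31b,\qquad\epsilon_0=e^{-4c_1}.$$
Let $d=M-N$. It suffices to find a target that forces $\|w\|_2^2\gtrsim\epsilon^{-2(N-1)/M}/(d+1)$.

**Choice of scales.** The identity map is a linear RNN of size $N$, with $A=0$ and $CB=1$. Simulating it forces $|\sum_iw_i-1|\le\epsilon$, and so $\|w\|_2\ge1/(2\sqrt M)$. This settles $N=1$.

For $N\ge2$, let $m=4^J$ be the largest power of 4 with $m\le d+1$ and $3m-1\le N$. Put $\kappa=(d+1)/m\ge1$. By maximality, either $\kappa<4$ or $N<12m$. In both cases $\kappa N\le12M$. Define $s>0$ by $s^M=e^{c_1\kappa}\epsilon$. Then
$$s^{-(N-1)}\ge e^{-12c_1}\epsilon^{-(N-1)/M}. \tag{12}$$

If $s\ge1$, then $\kappa\ge4$ because $\epsilon\le\epsilon_0$. Hence $N<12m\le3(d+1)$ and $M\le4(d+1)$. Also $\epsilon^{-(N-1)/M}\lesssim1$ by (12), so the identity map is again a suitable target. We may therefore assume $s<1$, and by (12) it remains to force
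$$\|w\|_2^2\gtrsim\frac{s^{-2(N-1)}}{d+1}. \tag{13}$$

**The target.** For $n\ge1$ and $0<v<1$, let $\beta_{n,v}(z)=(z^n-v^n)/(1-v^nz^n)$, and let $\beta_{0,v}=1$. Put
$$t=se^{-10/m},\qquad m_j=m/2^j,\qquad t_j=te^{-4^j/m}\qquad(0\le j\le J).$$
Since $\sum_jm_j\le2m-1$, we can write $N-\sum_jm_j=m'+n$, where $m\le m'<2m$ and $n\ge0$ is a multiple of $m$. Define
$$P_0=z^{m'}\prod_{j=0}^J\beta_{m_j,t_j},\qquad P=P_0\,\beta_{n,s},\qquad F=1/P .$$
Then $\deg P_0<4m$ and $\deg P=N$. The function $F$ is real rational of degree $N$, has all its poles in $\mathbb D$, vanishes at infinity, and has modulus 1 on $\mathbb T$. Its companion realization is a stable real RNN of size $N$ with $\|K\|_2=1$.

For $|z|\le t$ we have $|\beta_{m_j,t_j}(z)|\le|z|^{m_j}+t_j^{m_j}\le t^{m_j}(1+e^{-2^j})$. If $n>0$, we also have $|z|^n\le e^{-10}s^n$. Therefore
$$\tfrac12s^n\le|\beta_{n,s}(z)|\le2s^n,\qquad|P(z)|\lesssim s^N(|z|/t)^m\qquad(|z|\le t). \tag{14}$$

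**Structure of a simulating DLR.** Suppose $(\Lambda,w)$ $\epsilon$-simulates this target. The impulse input shows that $\hat K$ is square summable. Hence the terms with $|\lambda_i|\ge1$ sum to zero identically, and we may replace them by $\lambda_i=w_i=0$. Taking $u_k=z^k$ with $z\in\mathbb T$ and letting $L\to\infty$ gives $|G-F|\le\epsilon$ on $\mathbb T$.

Let $\Theta$ now denote the Blaschke product with zeros $\lambda_1,\dots,\lambda_M$, and let $g=G\Theta$, which is analytic near $\overline{\mathbb D}$. By the maximum principle,
$$|Pg-\Theta|\le\epsilon\quad\text{on }\overline{\mathbb D}. \tag{15}$$
By Rouché's theorem, $g$ has exactly $d$ zeros in $\mathbb D$. Let $Q$ be their Blaschke product. Since $|g|\ge1/2$ on $\mathbb T$, we have $|g|\ge|Q|/2$ in $\mathbb D$. The Blaschke product $\Xi=P_0Q$ has degree $q=M-n\le5\kappa m$.

**Good directions.** We select directions in which $\Xi$ grows moderately, following an idea of Kovrijkine [Kov01]. Put $\ell=m\log(1/t)\ge10$. For $\mathrm{Re}\,\xi\le\ell$, define
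$$X(\xi)=\frac1\kappa\log\frac{|\Xi(te^{\xi/m})|}{t^q},\qquad V=e^{pX}.$$
Both functions are subharmonic with period $2\pi\mathrm im$, and $X\le5\ell$. All means over $\theta$ below are taken over one period. Let $I(x)$ be the mean of $V(x+\mathrm i\theta)$.

By Jensen's formula, the mean of $X(\mathrm i\theta)$ is nonnegative, so $I(0)\ge1$. The function $\log I$ is nondecreasing and convex. Since $|\Xi|=1$ on $\mathbb T$, its derivative at $\ell$ is $pq/(\kappa m)\le5p$. Thus $I(x)\le e^{5p|x|}I(0)$ for all $x\le\ell$.

The sub-mean value inequality on unit discs gives
$$V^*(\theta):=\sup_{|\xi|\le\ell-1}V(\mathrm i\theta+\xi)e^{-6p|\xi|}\le e^{6p}\int_{|\xi|\le\ell}V(\mathrm i\theta+\xi)e^{-6p|\xi|}\,dS(\xi).$$
So the mean of $V^*$ is at most $e^{6p}I(0)\int_{\mathbb C}e^{-p|\xi|}dS\le3p^{-2}I(0)$. Call $\theta$ *good* if $V(\mathrm i\theta)\ge1/4$ and $V^*(\theta)\le12p^{-2}V(\mathrm i\theta)$. Then
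$$\operatorname{mean}\big(V(\mathrm i\theta)\,1_{\theta\text{ good}}\big)\ge I(0)-\tfrac14-\tfrac14I(0)\ge\tfrac12 . \tag{16}$$
For good $\theta$ and $|\xi|\le\ell-1$, the definition of $b$ gives
$$X(\mathrm i\theta)\ge-b,\qquad X(\mathrm i\theta+\xi)\le X(\mathrm i\theta)+6|\xi|+b. \tag{17}$$

**Weights in a good direction.** Fix a good $\theta$ and write $z=z(\xi)=te^{(\mathrm i\theta+\xi)/m}$. Let $D=4^j$ be the largest number in $\{1,4,\dots,m\}$ with $1440D\le X(\mathrm i\theta)$, or $D=1$ if there is none. Since $X\le5\ell$ and $\ell\ge10$, we have $8D\le\ell-1$.

The factor $\beta_{m_j,t_j}$ vanishes at a point $z(\xi_0)$ with $\mathrm{Re}\,\xi_0=-D$ and $|\mathrm{Im}\,\xi_0|\le\pi2^j$. In particular, $|\xi_0|\le3.5D$. By (17), Claim 4 applies to $\Xi(z(\xi))$ with $Y=\kappa(48D+b)$. It yields a disc $\Delta$, centered at $\xi_0$ and of radius in $[D/4,D/2]$, on whose boundary
$$X(\mathrm i\theta+\xi)\ge X(\mathrm i\theta)-1440D-30b\ge-1440-31b.$$
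On $\overline\Delta$ we have $-3D/2\le\mathrm{Re}\,\xi\le-D/2$ and $|\xi|\le4D$. Since $D\le m$, the map $z(\xi)$ is injective there and $s\lesssim|z|\le t$.

Using (14), $|g|\ge|Q|/2$ and $t^q\ge s^qe^{-50\kappa}$, we obtain on $\partial\Delta$
$$|Pg|\ge\tfrac14s^Me^{-\kappa(1490+31b)}=\tfrac14e^{3\kappa}\epsilon\ge3\epsilon .$$
With (15), this has two consequences. First, $|PG-1|=|Pg-\Theta|/|\Theta|\le1/2$ on $\partial\Delta$. Second, by Rouché's theorem, $\Theta$ has as many zeros in $z(\Delta)$ as $Pg$, and hence as many as $\Xi$. So the index set $\mathcal I=\{i:\lambda_i\in z(\Delta)\}$ has size at most $4Y\lesssim\kappa D$.

For $i\in\mathcal I$, write $\lambda_i=z(\xi_i)$ with $\xi_i\in\Delta$. The function
$$\phi(\xi)=\frac{m\,P(z(\xi))}{z(\xi)\,(\xi-\xi_0)}$$
is analytic near $\overline\Delta$. By (14) and the maximum principle, $|\phi|\lesssim ms^{N-1}e^{-D/2}/D$ on $\Delta$. The residue theorem gives
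$$\frac12\le\Big|\frac1{2\pi\mathrm i}\oint_{\partial\Delta}\frac{(PG)(z(\xi))}{\xi-\xi_0}\,d\xi\Big|=\Big|\sum_{i\in\mathcal I}w_i\phi(\xi_i)\Big| .$$
By Cauchy–Schwarz and $\kappa m=d+1$, we conclude that
$$\sum_{i\in\mathcal I}|w_i|^2\gtrsim\frac{e^D}{m}\cdot\frac{s^{-2(N-1)}}{d+1}. \tag{18}$$

**Averaging over directions.** If $D=m$ for some good $\theta$, then (18) already implies (13). Otherwise, maximality of $D$ gives $X(\mathrm i\theta)<5760D$, and so $V(\mathrm i\theta)\le e^{D/2}$, for every good $\theta$.

Let $\eta_i(\theta)$ be the distance from $\theta$ to $m\arg\lambda_i+2\pi m\mathbb Z$, with $\arg0=0$. For $i\in\mathcal I$ we have $\eta_i(\theta)\le4D$. Hence (18) gives, for every good $\theta$,
$$\sum_{i=1}^M|w_i|^2e^{-\eta_i(\theta)/8}\gtrsim\frac{V(\mathrm i\theta)}{m}\cdot\frac{s^{-2(N-1)}}{d+1}.$$
Each function $e^{-\eta_i/8}$ has mean at most $8/(\pi m)$. Taking means and applying (16) proves (13). ∎
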